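# WEAK CONVERGENCE FOR TWO ACCRETIVE OPERATORS WITH VANISHING RESOLVENT INDEXES OR ARBITRARY WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average of resolvents by which Wang, Chebbi and Xu approximate a common zero of two m-accretive operators. Under their bounds on the weights, we show that the resolvent indexes may tend to zero in any Banach space with modulus of convexity of power type $p$, provided the indexes and the relative weight of the operators vary slowly. For constant weights and indexes $n^{-\gamma}$, this gives weak convergence for $\gamma\le 1/(3p-2)$, and for $\gamma\le 1/(2p)$ if the operators are linear. For every $p>2$ and $\gamma>1/(2p)$, convergence to a common zero fails for two linear operators on some such space. Thus $1/(2p)$ is the exact exponent for linear operators when $p>2$; for nonlinear operators a gap remains. For indexes bounded away from zero, we also find the necessary and sufficient condition on the weights in uniformly convex spaces with Opial's property or a Fréchet differentiable norm.

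*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25, 46B20.

*Key words and phrases.* Accretive operator, common zero, resolvent, weak convergence, modulus of convexity.

## 1. Introduction

Let $E$ be a real Banach space. A mapping $T:E\to E$ is nonexpansive if it is 1-Lipschitz, and $F(T)$ denotes its fixed point set. An operator $A\subset E\times E$ is accretive if
$$\|x_1-x_2\|\le\|x_1-x_2+r(y_1-y_2)\|\qquad(y_i\in Ax_i,\ r>0),$$
and m-accretive if, moreover, $I+rA$ is onto for every $r>0$. The resolvent $J_r^A=(I+rA)^{-1}$ of index $r$ is then nonexpansive, with $F(J_r^A)=A^{-1}(0)$. We call $A$ linear if its graph is a linear subspace; it may still be multivalued.

In a Hilbert space, Rockafellar [18] proved that the proximal point iterates $x_{n+1}=J_{r_n}^Ax_n$ converge weakly to a zero of $A$, if there is one, when $\inf r_n>0$. Brézis and Lions [6] showed that $\sum r_n^2=\infty$ suffices; see [10] for a recent stochastic version. Banach space results go back to Bruck and Reich [9] and Reich [17].

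For two m-accretive operators with $Z:=A^{-1}(0)\cap B^{-1}(0)\ne\emptyset$, Wang, Chebbi and Xu [19] introduced the algorithm
$$\begin{cases}y_n=\beta_nJ_{r_n}^Ax_n+(1-\beta_n)J_{s_n}^Bx_n,\\ x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n,\quad n\ge0.\end{cases}\tag{1.1}$$
Their main result [19, Theorem 3.3] gives weak convergence to a point of $Z$ when $E$ is uniformly convex with Opial's property or a Fréchet differentiable norm. It assumes

(α) $0<\underline\alpha\le\alpha_n\le\overline\alpha<1$,

(β) $0<\underline\beta\le\beta_n\le\overline\beta<1$,

and that $r_n,s_n$ either stay in a compact subset of $(0,\infty)$ or both tend to infinity.

Our main aim is to determine how fast the indexes may tend to zero, and how this depends on the space. Put
$$\rho_n=\min\{1,r_n,s_n\},\qquad \omega_n=|\beta_{n+1}-\beta_n|+\Big|\log\frac{r_{n+1}}{r_n}\Big|+\Big|\log\frac{s_{n+1}}{s_n}\Big|.$$
Assume (α) and (β), and let $E$ have modulus of convexity of power type $p$. We prove weak convergence when $\omega_n=O(\rho_n^{3p-2})$, with no smoothness or Opial assumption (Theorem 3.5, which also contains [19, Theorem 3.3]). For linear operators and constant $\alpha_n$, the condition $\omega_n=O(\rho_n^{2p})$ suffices (Theorem 3.7). For each $p>2$ the exponent $2p$ cannot be lowered in this class of spaces (Theorem 4.1). In particular, no power decay of the indexes is admissible in all uniformly convex spaces.

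Our second aim is to remove (α) and (β). Write
$$a_n=(1-\alpha_n)\beta_n,\qquad b_n=(1-\alpha_n)(1-\beta_n).$$
In a class of spaces containing that of [19], and for $\inf\rho_n>0$, we show that the exact condition on the weights is $\sum a_n=\sum b_n=\infty$ (Theorem 3.8). Aharoni and Censor [1] used this divergence condition for projections in finite dimensions. In infinite dimensions, the closest work is that of Dye and Reich [12, 13] on unrestricted products, which correspond to $a_n,b_n\in\{0,1\}$.

Section 2 collects the tools, Section 3 contains the convergence theorems, and Section 4 gives the counterexample.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. The modulus of convexity of $E$ is
$$\delta(t)=\inf\{1-\|x+y\|/2:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\},\qquad 0\le t\le2.$$
The quotient $\delta(t)/t$ is nondecreasing [14]. We use the following properties.

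- $E$ is uniformly convex if $\delta(t)>0$ for $t>0$.
- $E$ is $p$-uniformly convex, where $p\ge2$, if its modulus is of power type $p$, that is, $\delta(t)\ge ct^p$ for some $c>0$. An example is $L^p$.
- $E$ has Opial's property if $x_n\rightharpoonup x\ne y$ implies $\liminf\|x_n-x\|<\liminf\|x_n-y\|$.
- $E^*$ has the Kadec–Klee property if weak and norm convergence of sequences agree on its unit sphere. This holds if $E$ is reflexive with a Fréchet differentiable norm; see [15].

**Lemma 2.1** ([4])**.** *The resolvents of an m-accretive operator satisfy $J_\lambda x=J_\mu\big(\frac\mu\lambda x+(1-\frac\mu\lambda)J_\lambda x\big)$ for $\lambda,\mu>0$. Consequently,*
$$\|J_\mu x-J_\lambda x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|,\tag{2.1}$$
$$\|x-J_\mu x\|\le2\max\{1,\mu/\lambda\}\,\|x-J_\lambda x\|.\tag{2.2}$$

In the next three lemmas $E$ is uniformly convex.

**Lemma 2.2** ([8])**.** *For each bounded closed convex $D\subset E$ there is a continuous, convex, strictly increasing $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ such that*
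$$g\big(\|T(tx+(1-t)y)-tTx-(1-t)Ty\|\big)\le\|x-y\|-\|Tx-Ty\|$$
*for all nonexpansive $T:D\to E$, all $x,y\in D$ and all $t\in[0,1]$.*

**Lemma 2.3** ([7])**.** *If $T:E\to E$ is nonexpansive, $z_n\rightharpoonup z$ and $\|z_n-Tz_n\|\to0$, then $Tz=z$.*

The last lemma is a quantitative form of the strong nonexpansiveness of resolvents [9].

**Lemma 2.4.** *If $A$ is m-accretive, $0\in Az$ and $\|x-z\|\le1$, then*
$$\|J_r^Ax-z\|\le\|x-z\|-\delta(\|x-J_r^Ax\|).$$

*Proof.* Put $d=\|x-z\|$ and $u=\|x-J_r^Ax\|$. We may assume $d>0$. Lemma 2.1 with $\mu=r/2$ gives
$$\|J_r^Ax-z\|\le\|\tfrac12(x+J_r^Ax)-z\|\le d-d\,\delta(u/d)\le d-\delta(u).\qquad\square$$

## 3. The algorithm and its convergence

We begin with two tools for identifying weak cluster points. The first combines an argument of Reich [17], applied to approximate fixed points, with Kakutani's averaging argument [16].

**Lemma 3.1.** *Let $E$ be uniformly convex, let $T_n:E\to E$ be nonexpansive mappings with a common fixed point, and let $x_{n+1}=T_nx_n$. If $\lim_n\|x_n-T_kx_n\|=0$ for every $k$, then $\{x_n\}$ converges weakly.*

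*Proof.* The sequence is bounded. Let $z,q$ be weak cluster points. By Lemma 2.3 they are common fixed points.

Call a bounded family $(w_i)$ almost fixed along an ultrafilter $\mathcal V$ if $\lim_{\mathcal V}\|T_kw_i-w_i\|=0$ for every $k$. By Lemma 2.2, convex combinations of such families are almost fixed. Given such a family and $t\in[0,1]$, put
$$\psi(x)=\lim_{\mathcal V}\|x-w_i\|,\qquad\phi(x)=\lim_{\mathcal V}\|tx+(1-t)w_i-z\|.$$
For $m>n$, the mapping $U=T_{m-1}\cdots T_n$ fixes $z$ and satisfies $\lim_{\mathcal V}\|Uw_i-w_i\|=0$. Hence $\psi(x_m)\le\psi(x_n)$, and Lemma 2.2 gives
$$\phi(x_m)\le\phi(x_n)+g^{-1}\big(\psi(x_n)-\psi(x_m)\big).$$
Thus $\lim\phi(x_n)$ exists. Since $\phi$ is convex and continuous,
$$\lim_n\phi(x_n)\ge\phi(q).\tag{3.1}$$

Choose a free ultrafilter $\mathcal U$ along which $x_n\rightharpoonup z$. For $N\ge2$ and $0\le k\le N$ put
$$c(N,k)=\lim_{n_1,\mathcal U}\cdots\lim_{n_k,\mathcal U}\Big\|\frac{x_{n_1}+\dots+x_{n_k}+(N-k)q}{N}-z\Big\|.$$
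An iterated limit is a limit along a product ultrafilter. For $k\ge1$ we may therefore apply (3.1), with $t=1/N$, to the almost fixed family $(x_{n_2}+\dots+x_{n_k}+(N-k)q)/(N-1)$. This gives $c(N,k)\ge c(N,k-1)$, and so
$$c_N:=c(N,N)\ge\|q-z\|.$$

Suppose $q\ne z$. Let $X$ and $Y$ be the averages of $x_{n_i}-z$ over $1\le i\le N$ and $N<i\le2N$, respectively. The iterated limits of $\|X\|$ and $\|Y\|$ equal $c_N$. That of $\|X-Y\|$ is at least $c_N$, by weak lower semicontinuity in the $N$ inner limits. Hence $c_{2N}\le(1-\delta(1/2))c_N$. Then $c_{2^j}\to0$, a contradiction. □

The second tool adapts the arguments of [12, 13, 15].

**Lemma 3.2.** *Let $E$ be uniformly convex, and suppose that $E$ has Opial's property or $E^*$ has the Kadec–Klee property. Let $U_j:E\to E$ be nonexpansive mappings fixing $z$ and $q$. If*
$$\xi_j\rightharpoonup q,\qquad U_j\xi_j\rightharpoonup z,\qquad\|\xi_j-z\|-\|U_j\xi_j-z\|\to0,$$
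*then $z=q$.*

*Proof.* Suppose $v=z-q\ne0$. Opial's property would give, along a subsequence, the contradiction
$$\lim\|U_j\xi_j-q\|\le\lim\|\xi_j-q\|<\lim\|\xi_j-z\|=\lim\|U_j\xi_j-z\|<\lim\|U_j\xi_j-q\|.$$

In the other case, Lemma 2.2 gives, for $0<t<1$,
$$\|v\|\le\liminf_j\|tU_j\xi_j+(1-t)z-q\|\le\liminf_j\|(1-t)v+t(\xi_j-q)\|.$$
Choose $t_i\downarrow0$, $j_i\to\infty$ and unit functionals $f_i$ with
$$f_i\big((1-t_i)v+t_i(\xi_{j_i}-q)\big)\ge(1-t_i/2)\|v\|.$$
Then $f_i(\xi_{j_i}-q)\ge\|v\|/2$ and $f_i(v)\to\|v\|$. A subsequence of $\{f_i\}$ converges weakly to a unit functional, and hence in norm. This contradicts $\xi_j\rightharpoonup q$. □

The next lemma extends the $N^{-1/2}$ estimate of Baillon and Bruck [3] and Cominetti, Soto and Vaisman [11] to a mapping that changes with time. The random walk in the proof comes from [11]; see [5] for inexact iterations of a fixed mapping. The point here is that the factor $j-i$ in the hypothesis disappears from the conclusion.

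**Lemma 3.3.** *Let $0<c\le1/2$ and $N=n-m\ge1$. Suppose that $x_m,\dots,x_{n+1}$ and $y_m,\dots,y_n$ lie in a ball of radius one, that $x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k$ with $c\le\alpha_k\le1-c$, and that for some $\varepsilon_i\ge0$,*
$$\|y_j-y_i\|\le\|x_j-x_i\|+(j-i)\varepsilon_i\qquad(m\le i<j\le n).$$
*Then, with $C$ depending only on $c$,*
$$\|x_{n+1}-x_n\|\le C\Big(N^{-1/2}+\sum_{i=m}^{n-1}\varepsilon_i\Big).$$

*Proof.* For all integers $k<m$ set $\alpha_k=1/2$ and $y_k=x_m$. Put
$$h(i,j)=\sum_{i\le k<j}(1-\alpha_k),\qquad e_i=\frac1c\sum_{m\le k<i}\varepsilon_k,\qquad\phi(t)=1-e^{-t/\sqrt N}.$$
Note that $h(i,j)\ge c(j-i)$. We show by induction on $i$ that, for a suitable $L=L(c)\ge4$,
$$\|x_j-x_i\|\le L\phi(h(i,j))+\frac{2(n-i)}N+e_ih(i,j)\qquad(m\le i<j\le n+1).\tag{3.2}$$
The case $(i,j)=(n,n+1)$ proves the lemma. If $i=m$ or $h(i,j)>\sqrt N$, the right side of (3.2) is at least 2. So assume $i>m$ and $h:=h(i,j)\le\sqrt N$.

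Mark the integers $k\le n$ independently, with probabilities $1-\alpha_k$. Let $i^*$ and $j^*$ be the largest marked integers strictly below $i$ and $j$, and let $H=h(i^*,j^*)$. Then $i^*\le j^*$, $x_i=\mathbb Ey_{i^*}$ and $x_j=\mathbb Ey_{j^*}$. Moreover,
$$\|y_{j^*}-y_{i^*}\|\le L\phi(H)+\frac{2(n-i^*)}N+e_iH.\tag{3.3}$$
This is trivial if $i^*=j^*$ or $i^*<m$. Otherwise it follows from the assumption on the $y_k$ and the induction hypothesis.

We have
$$\mathbb Eh(i^*,i)=\sum_{k<i}(1-\alpha_k)\prod_{k<l<i}\alpha_l=1,$$
and likewise $\mathbb Eh(j^*,j)=1$. Since $H=h+h(i^*,i)-h(j^*,j)$, we get $\mathbb EH=h$. Also $\mathbb E(i-i^*)\le1/c$.

Let $l=\lceil2/c\rceil$. With probability at least $c^{l+1}$, the integer $j-1$ is marked and $i-1,\dots,i-l$ are not. On this event $H\ge h+1$. The function $\phi$ is concave and $\phi''\le-e^{-2}/N$ on $[h,h+1]$. Comparison with its tangent at $h$ therefore gives
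$$\mathbb E\phi(H)\le\phi(h)-\frac{c^{l+1}}{2e^2N}.$$
Taking expectations in (3.3) proves (3.2) with $L=4e^2c^{-l-2}$. □

We now fix notation for (1.1), with $E$ uniformly convex and $Z\ne\emptyset$. Write
$$S_n=\beta_nJ_{r_n}^A+(1-\beta_n)J_{s_n}^B,\qquad T_n=\alpha_nI+(1-\alpha_n)S_n,$$
$$u_n=\|x_n-J_{r_n}^Ax_n\|,\qquad v_n=\|x_n-J_{s_n}^Bx_n\|,\qquad w_n=\max\{u_n,v_n\}.$$
The distance from $x_n$ to each point of $Z$ is nonincreasing. Fix $z_0\in Z$ and multiply the norm by a constant so that $\|x_0-z_0\|\le1$. Then all $x_n,y_n$ lie in the unit ball about $z_0$, and $w_n\le2$. Lemma 2.4 and telescoping give
$$\sum_n\big(a_n\delta(u_n)+b_n\delta(v_n)\big)\le1.\tag{3.4}$$

The following criterion uses a familiar summability argument; compare [2].

**Lemma 3.4.** *Assume* (α) *and* (β)*. Suppose that, for every $\varepsilon\in(0,1)$,*
$$\sum_n\delta(\varepsilon\rho_n)=\infty\qquad\text{and}\qquad\|x_{n+1}-x_n\|=O(\delta(\varepsilon\rho_n)).$$
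*Then $\{x_n\}$ converges weakly to a point of $Z$.*

*Proof.* The function $f(x)=\max\{\|x-J_1^Ax\|,\|x-J_1^Bx\|\}$ is 2-Lipschitz, and $\rho_nf(x_n)\le2w_n$ by (2.2). On the set $\mathcal N=\{n:f(x_n)\ge2\varepsilon\}$ we have $w_n\ge\varepsilon\rho_n$. By (3.4), $\sum_{n\in\mathcal N}\delta(\varepsilon\rho_n)<\infty$. Hence $\mathcal N$ has infinite complement, and $\sum_{n\in\mathcal N}\|x_{n+1}-x_n\|<\infty$. Following the sequence from $n$ to the first index outside $\mathcal N$ gives
$$f(x_n)\le2\varepsilon+2\sum_{k\in\mathcal N,\ k\ge n}\|x_{k+1}-x_k\|.$$
Thus $f(x_n)\to0$. By (2.2), $\|x_n-T_kx_n\|\to0$ for every $k$. Lemmas 3.1 and 2.3 finish the proof. □

**Theorem 3.5.** *Let $E$ be uniformly convex, and let $A,B$ be m-accretive with a common zero. Assume* (α)*,* (β) *and one of the following:*

(i) $\inf_n\rho_n>0$;

(ii) *$E$ is $p$-uniformly convex and $\omega_n=O(\rho_n^{3p-2})$.*

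*Then, for every $x_0\in E$, the sequence* (1.1) *converges weakly to a common zero of $A$ and $B$.*

*Proof.* In case (i), Lemma 3.4 applies at once. In case (ii) it suffices to prove
$$\sum_n\rho_n^p=\infty,\qquad\|x_{n+1}-x_n\|=O(\rho_n^p).\tag{3.5}$$

We first find an interval of steps on which the parameters change little. Suppose $\omega_n\le M\rho_n^\theta$ for all $n$, where $\theta\ge2p$. Since $|\log(\rho_{n+1}/\rho_n)|\le\omega_n$,
$$|\rho_{n+1}^{-\theta}-\rho_n^{-\theta}|\le\rho_n^{-\theta}(e^{\theta\omega_n}-1)\le L:=\max\{\rho_0^{-\theta},\theta Me^{\theta M}\}.$$
So $\rho_n^{-\theta}\le L(n+1)$, which proves the first part of (3.5).

Fix $n$ and put $N=\lfloor\rho_n^{-2p}/(2L)\rfloor\le n$ and $m=n-N$. If $N=0$, then $\rho_n^p\ge(2L)^{-1/2}$, and the required estimate follows from $\|x_{n+1}-x_n\|\le2$. Otherwise, since $\rho_k^{-\theta}\ge\rho_n^{-\theta}-LN\ge\rho_n^{-\theta}/2$ for $m\le k\le n$, we have
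$$\frac{\rho_n^{-2p}}{4L}\le N\le\frac{\rho_n^{-2p}}{2L},\qquad\omega_k\le2M\rho_n^\theta\quad(m\le k\le n).\tag{3.6}$$
In particular, $\sum_{m\le k<n}\omega_k\le M/L$.

Now take $\theta=3p-2$. Below, $C$ denotes constants independent of $n$. For $m\le i<j\le n$, (2.1) and (3.6) give
$$\begin{aligned}\|y_j-y_i\|&\le\|x_j-x_i\|+\|S_jx_i-S_ix_i\|\\&\le\|x_j-x_i\|+\big(2|\beta_j-\beta_i|+|1-r_j/r_i|+|1-s_j/s_i|\big)w_i\\&\le\|x_j-x_i\|+C(j-i)\rho_n^{3p-2}w_i.\end{aligned}$$
By (3.4), $\sum w_i^p<\infty$. Lemma 3.3, Hölder's inequality and (3.6) yield
$$\|x_{n+1}-x_n\|\le C\big(N^{-1/2}+\rho_n^{3p-2}N^{1-1/p}\big)\le C\rho_n^p.\qquad\square$$

**Remark 3.6.** Both alternatives for the indexes in [19, Theorem 3.3] imply (i). In case (ii), the errors caused by changing the parameters were added by the triangle inequality. For linear operators they can be added in squares, which gives a better exponent when $p>2$.

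**Theorem 3.7.** *Let $E$ be $p$-uniformly convex, and let $A,B$ be linear and m-accretive. Assume $\alpha_n\equiv\alpha\in(0,1)$, condition* (β)*, and $\omega_n=O(\rho_n^{2p})$. Then, for every $x_0\in E$, the sequence* (1.1) *converges weakly to a common zero of $A$ and $B$.*

*Proof.* Take $z_0=0$, and use the preceding proof up to (3.6) with $\theta=2p$. It remains to estimate $\|x_{n+1}-x_n\|$ when $N\ge1$.

Since $E$ is reflexive, $J_r^A$ converges strongly as $r\to0$ to a contractive projection $\Pi$ onto $\overline{D(A)}$, and $J_r^A=J_r^A\Pi$ [20, VIII.4]. The Hille–Yosida theorem on $\overline{D(A)}$ then gives a strongly continuous family of linear contractions $U^A(t)$ on $E$ with
$$J_r^Ax=\int_0^\infty r^{-1}e^{-t/r}U^A(t)x\,dt.$$
The same holds for $B$.

Let $\Omega$ be the disjoint union of an atom $*$ of mass one and two copies of $(0,\infty)$ with Lebesgue measure. On these three parts let $U$ equal $I$, $U^A$, $U^B$, and let the probability density $f_k$ equal
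$$\alpha,\qquad a_kr_k^{-1}e^{-t/r_k},\qquad b_ks_k^{-1}e^{-t/s_k},$$
respectively. Then $T_kx=\int_\Omega f_k(\xi)U(\xi)x\,d\xi$. The derivative of $r^{-1/2}e^{-t/(2r)}$ with respect to $\log r$ has norm $1/2$ in $L^2(0,\infty)$. Together with (β), this gives
$$\|\sqrt{f_{k+1}}-\sqrt{f_k}\|_2\le C\omega_k.\tag{3.7}$$

On $\Omega^{N+1}$ put $X=U(\xi_n)\cdots U(\xi_m)x_m$, so that $\|X\|\le1$. Let $P$ be the product probability with factors $f_m,\dots,f_n$. For $m\le l\le n$, obtain $P_l$ from $P$ by replacing $f_l$ with the point mass at $*$. Obtain $Q_l$ from $P_l$ by replacing $f_k$ with $f_{k-1}$ for all $k>l$. By linearity,
$$x_{n+1}=\int X\,dP,\qquad x_n=\int X\,dQ_l\quad(m\le l\le n).$$

The average $\overline P$ of the $P_l$ has density $Y/(\alpha(N+1))$ with respect to $P$, where the binomial variable $Y$ counts the coordinates equal to $*$. Hence $\|P-\overline P\|_1\le(\alpha N)^{-1/2}$.

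For probability densities, $\|f-f'\|_1\le2\|\sqrt f-\sqrt{f'}\|_2$, and the square of the last norm is subadditive under products. So (3.6) and (3.7) give $\|P_l-Q_l\|_1\le C\rho_n^{2p}\sqrt N$. Therefore
$$\|x_{n+1}-x_n\|\le(\alpha N)^{-1/2}+C\rho_n^{2p}\sqrt N\le C\rho_n^p.\qquad\square$$

We turn to arbitrary weights. The next theorem contains both Theorems 3.3 and 3.5 of [19].

**Theorem 3.8.** *Let $E\ne\{0\}$ be uniformly convex, and suppose that $E$ has Opial's property or $E^*$ has the Kadec–Klee property. Let $\alpha_n,\beta_n\in[0,1]$ and $\inf\rho_n>0$. The following are equivalent.*

(a) *For all m-accretive $A,B$ with a common zero and all $x_0$, the sequence* (1.1) *converges weakly to a common zero.*

(b) $\sum_na_n=\sum_nb_n=\infty$.

*Proof.* If $\sum a_n<\infty$, take $A=I$, $B=0$ and $x_0\ne0$. Then $x_{n+1}=(1-a_nr_n/(1+r_n))x_n$ has a nonzero limit, whereas $Z=\{0\}$. By symmetry, (a) implies (b).

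Assume (b). By (3.4), $\sum_{u_n>\varepsilon}a_n+\sum_{v_n>\varepsilon}b_n<\infty$ for every $\varepsilon>0$. So we can let $\varepsilon_n\to0$ so slowly that the sets $\mathcal A=\{n:u_n\le\varepsilon_n\}$ and $\mathcal B=\{n:v_n\le\varepsilon_n\}$ satisfy
$$\sum_{n\notin\mathcal A}a_n+\sum_{n\notin\mathcal B}b_n<\infty.\tag{3.8}$$
Both sets are infinite by (b). By (2.2) and Lemma 2.3, weak cluster points along $\mathcal A$ are zeros of $A$, and those along $\mathcal B$ are zeros of $B$. Also $\|x_{n+1}-x_n\|\le a_nu_n+b_nv_n\to0$. With (3.8), this gives the following fact.

(∗) If $i_j\le i_j'$, $i_j\to\infty$, and $\mathcal A\cup\mathcal B$ has no element strictly between $i_j$ and $i_j'$, then $\|x_{i_j}-x_{i_j'}\|\to0$.

Let $x_{n_j}\rightharpoonup q$. Let $m_j$ and $k_j$ be the first elements of $\mathcal A$ and $\mathcal B$, respectively, in $[n_j,\infty)$. Passing to a subsequence and using symmetry, assume $k_j\le m_j$ and $x_{m_j}\rightharpoonup z\in A^{-1}(0)$. Let $l_j$ be the last element of $\mathcal B$ in $[k_j,m_j]$. By (∗), $x_{k_j}\rightharpoonup q$ and $x_{l_j}\rightharpoonup z$. Thus $q\in B^{-1}(0)$ and $z\in Z$.

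Let $U_j$ be the composition, in the order of the iteration, of the mappings $(1-b_n)I+b_nJ_{s_n}^B$ for $n_j\le n<m_j$. It fixes $q$ and $z$, and by (3.8),
$$\|U_jx_{n_j}-x_{m_j}\|\le2\sum_{n_j\le n<m_j}a_n\to0.$$
Since $\|x_n-z\|$ converges, Lemma 3.2 gives $q=z$. Hence every weak cluster point lies in $Z$.

Finally, given two weak cluster points $q,z$, choose $n_j<m_j$ with $x_{n_j}\rightharpoonup q$ and $x_{m_j}\rightharpoonup z$. Lemma 3.2 with $U_j=T_{m_j-1}\cdots T_{n_j}$ shows that $q=z$. □

## 4. Sharpness of the exponent $2p$

**Theorem 4.1.** *Let $p>2$, $1/(2p)<\gamma\le1/2$ and $\alpha,\beta\in(0,1)$. Take $\alpha_n\equiv\alpha$, $\beta_n\equiv\beta$ and $r_n=(n+1)^{-\gamma}$. There are a $p$-uniformly convex space $E$ isomorphic to $\ell^2$, linear m-accretive operators $A,B$, and $x_0\in E$ such that* (1.1) *does not converge weakly, for any choice of $s_n>0$.*

The iterates will shadow a path through orthonormal vectors $e_1,e_0,e_2,e_0,e_3,\dots$. The $k$th part of the path is driven by a component of $A$ that switches off once $r_n$ is small. The norm is chosen so that the components already switched off cost only $O(r_n^p)$ per step.

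*Proof.* **Step 1. Parameters.** Put $a=(1-\alpha)\beta$ and $b=(1-\alpha)(1-\beta)$. Fix $\varepsilon\in(0,1/10]$ with $\gamma p>1/2+\varepsilon$. For a large even integer $M$ and $k\ge1$ put
$$m_k=M^{2^k},\qquad N_k=\lceil m_k^{1+\varepsilon}\rceil,\qquad\sigma_k=m_k^{-1/2-\varepsilon},\qquad\tau_k=m_k^{-\gamma},$$
and let $N_0=0$. Then $\sigma_{k+1}=\sigma_k^2$. For large $M$ and all $k$,
$$8^k\sigma_k\le\tau_k,\qquad(4^k\sigma_k)^p\le\sigma_k,\qquad N_{k-1}\le m_k/4.\tag{4.1}$$
The positive constants $c,C$ below do not depend on $M$, $k$ or $n$.

Let $(V,|\cdot|)$ be a separable real Hilbert space containing orthonormal vectors $e_0,e_1,\dots$ and closed infinite-dimensional subspaces $Y_1,Y_2,\dots$, orthogonal to each other and to all $e_j$. Let $\Pi_k$ be the orthogonal projection onto
$$V_k=\operatorname{span}\{e_0,e_k,e_{k+1}\}\oplus Y_k.$$
In Step 3 we choose skew-adjoint operators $K_k=\Pi_kK_k\Pi_k$ of norm at most one. Until then, any such operators will do.

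Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi=0$ on $[-1,1]$ and $\psi=1$ outside $[-2,2]$. Let $\chi(t)=|t|^p/(1+|t|^p)$. Both $1-\psi$ and $1-\chi$ belong to the Sobolev space $H^2(\mathbb R)$. Define
$$d_k=2^k\sigma_k^2\psi+(4^k\sigma_k)^p\chi,\qquad G_k(t)=\sigma_k\psi(t)K_k-d_k(t)\Pi_k,\qquad\Phi(t)=I+\sum_{k\ge1}G_k(t/\tau_k).$$
By (4.1), $G_k(t)$ has norm at most $3\sigma_k$, and $0\le2^kd_k\le1$. For a unit vector $v$, skew-adjointness gives
$$|(I+2^kG_k)v|^2\le1-(2^kd_k-4^k\sigma_k^2\psi)|\Pi_kv|^2.$$
Averaging these inequalities, taken at $t/\tau_k$, with weights $2^{-k}$ yields
$$|\Phi(t)v|^2\le1-\Gamma(t,v),\qquad\Gamma(t,v):=\sum_k(4^k\sigma_k)^p\chi(t/\tau_k)|\Pi_kv|^2.\tag{4.2}$$

**Step 2. The space and the operators.** Let $E$ be the Hilbert direct sum $V\oplus\bigoplus_{k\ge1}H^1(\mathbb R;V)$, whose norm we also denote by $|\cdot|$. Define a strongly continuous orthogonal group $U_t$ on $E$, and operators $R:E\to V$ and $D:V\to E$, by
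$$U_t(v,(f_k))=\big(v,(f_k(\cdot+t/\tau_k))\big),\qquad R(v,(f_k))=v+\sum_k2^{-k}f_k(0),$$
$$Dv=\Big(v+\sum_kG_k(\infty)v,\ \big(2^k(G_k(\cdot)-G_k(\infty))v\big)_k\Big).$$
The norms of $R$ and $D$ are at most $C$, and $RU_tD=\Phi(t)$. In particular $RD=I$, so $P=DR$ is a projection.

The inequality $\|f(\cdot+t)-f\|_{H^1}\le2\min\{1,|t|\}\|f\|_{H^2}$ gives
$$|U_tDv-Dv|\le C\sum_k2^k\sigma_k\min\{1,|t|/\tau_k\}|\Pi_kv|.\tag{4.3}$$
Now $(I-P)D=0$ and $\min\{1,|t|\}^p\le2\chi(t)$. So (4.3) and Jensen's inequality with weights $2^{-k}$ give a constant $\eta>0$, independent of $M$, such that
$$\eta|(I-P)U_tDv|^p\le\Gamma(t,v)\qquad(|v|=1).\tag{4.4}$$

Define
$$\|x\|_0=\big(|Rx|^p+\eta|(I-P)x|^p\big)^{1/p},\qquad\|x\|=\sup_{t\in\mathbb R}\|U_tx\|_0.$$
Both norms are equivalent to $|\cdot|$, with constants independent of $M$. In particular $\|U_tx\|_0\ge c\|x\|$ for all $t$. Hilbert norms satisfy Clarkson's inequality with exponent $p$, and hence so does $\|\cdot\|_0$. Applying it to $U_tx,U_ty$ and taking the supremum gives
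$$\Big\|\frac{x+y}2\Big\|^p+c^p\Big\|\frac{x-y}2\Big\|^p\le\frac{\|x\|^p+\|y\|^p}2.$$
Thus $(E,\|\cdot\|)$ is $p$-uniformly convex.

Each $U_t$ is an isometry for this norm. By (4.2) and (4.4), $\|Dv\|=|v|$, and so $\|Px\|=|Rx|\le\|x\|$. Let $-A$ be the generator of $U_t$, and let $B$ have graph $P(E)\times\ker P$. Both operators are linear and m-accretive, with
$$J_r^A=\int U_t\,d\nu_r(t),\qquad J_s^B=P,$$
where $\nu_r$ is the exponential distribution with mean $r$.

**Step 3. The path.** Define probability measures on $[0,\infty)$ by
$$\mu_0=\nu_1,\qquad\mu_{n+1}=\alpha\mu_n+a\,\mu_n*\nu_{r_n}+b\,\delta_0,$$
where $\delta_0$ is the point mass at zero. For $q\ge1$, Minkowski's inequality shows that $l_n=(\int t^qd\mu_n)^{1/q}$ satisfies $l_{n+1}\le(1-b)^{1/q}(l_n+C_qr_n)$. Since $r_n/r_{n+1}\to1$, it follows, with a new constant, that
$$\int t^q\,d\mu_n\le C_qr_n^q.\tag{4.5}$$
Put $\psi_{k,n}=\int\psi(t/\tau_k)\,d\mu_n(t)$. Then
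$$\psi_{k,n}\ge ae^{-2}\quad(0\le n\le m_k),\qquad\sum_{n\ge N_k}\psi_{k,n}\le C.\tag{4.6}$$
The first bound is immediate for $n=0$. For $1\le n\le m_k$ it follows from $\mu_n\ge a\mu_{n-1}*\nu_{r_{n-1}}$ and $r_{n-1}\ge\tau_k$. For the second, use $\psi(t)\le|t|^q$ and (4.5) with $\varepsilon\gamma q\ge1+\varepsilon$.

Fix $k$. For $N_{k-1}\le n\le N_k$ put
$$\theta_n=b\sigma_k\sum_{N_{k-1}\le i<n}\psi_{k,i},\qquad\ell=\theta_{m_k/2},\qquad\ell'=\theta_{N_k}.$$
By (4.1) and (4.6), the numbers $\ell,\ell',\ell'-\ell$ are at least $c\sigma_km_k$, which exceeds $6\pi$ for large $M$. So there are $\lambda_1,\lambda_2,\lambda_3\in[1/6,1/3]$ such that
$$\kappa(t)=\prod_{i=1}^3\frac{\sin\lambda_it}{\lambda_it}$$
vanishes at these three numbers. With $h(t)=(1+|t|)^{-3}$ we have $|\kappa|+|\kappa'|\le Ch$.

The function $\kappa$ is the characteristic function of an even probability density on $[-1,1]$. In the corresponding complex $L^2$ space, consider the real subspace defined by $f(-\xi)=\overline{f(\xi)}$. The functions $1,e^{i\ell\xi},e^{i\ell'\xi}$ are orthonormal in it. Identify this subspace isometrically with $V_k$ so that they become $e_k,e_0,e_{k+1}$. Let $K_k$ be multiplication by $i\xi$ on $V_k$ and zero on $V_k^\perp$. Put
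$$z_n=\exp(\theta_nK_k)e_k\qquad(N_{k-1}\le n\le N_k).$$
The definitions for consecutive $k$ agree at their common index, and
$$z_{m_k/2}=e_0,\qquad z_{N_k}=e_{k+1}.\tag{4.7}$$

For $N_{k-1}\le n<N_k$, the increment $\Delta_n=z_{n+1}-z_n$ satisfies
$$|\Delta_n|\le\sigma_k,\qquad|\Delta_n-b\sigma_k\psi_{k,n}K_kz_n|\le\sigma_k^2.\tag{4.8}$$
If $j<k$, then on $V_k$ the projection $\Pi_j$ retains only the $e_0$-coordinate and, when $j=k-1$, the $e_k$-coordinate. The bound on $\kappa$ and $\kappa'$ therefore gives
$$|\Pi_jz_n|+\sigma_k^{-1}|\Pi_j\Delta_n|\le Ch(\theta_n-\ell)+C\,\mathbf 1_{\{j=k-1\}}h(\theta_n)\qquad(j<k).\tag{4.9}$$

**Step 4. The iterates follow the path.** Let $\hat x_n=\int U_tDz_n\,d\mu_n(t)$ and $x_0=\hat x_0$. Since $T_n=\alpha I+aJ_{r_n}^A+bP$,
$$\hat x_{n+1}-T_n\hat x_n=\int(U_tD-D)\Delta_n\,d\mu_{n+1}+D\Big(\Delta_n-b\sum_j\int G_j(t/\tau_j)z_n\,d\mu_n\Big).$$

Let $N_{k-1}\le n<N_k$, and estimate the first integral by (4.3). By (4.8) and $\sigma_{k+1}=\sigma_k^2$, the terms with $j\ge k$, taken together with $\Delta_n$, contribute at most $C4^{kp}\sigma_k^2$. By (4.5), each $j<k$ contributes at most
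$$C\Big(\sigma_j\psi_{j,n}+\big(4^j\sigma_j\min\{1,r_n/\tau_j\}\big)^p|\Pi_jz_n|+2^j\sigma_j\min\{1,r_n/\tau_j\}|\Pi_j\Delta_n|\Big).$$
Insert (4.9). For its first term use $4^j\sigma_j/\tau_j\le2^{-j}$, and for its second use $\sigma_{k-1}=\sigma_k^{1/2}$. We obtain
$$\begin{aligned}\|\hat x_{n+1}-T_n\hat x_n\|\le C\Big(&\sum_{j<k}\sigma_j\psi_{j,n}+4^{kp}\sigma_k^2+(r_n^p+\sigma_kr_n)h(\theta_n-\ell)\\&+4^{kp}(\sigma_k^{p/2}+\sigma_k^{3/2})h(\theta_n)\Big).\end{aligned}\tag{4.10}$$

Up to $n=m_k$, the numbers $\theta_n$ increase by at least $c\sigma_k$ per step. Hence the sums of $h(\theta_n)$ and of $h(\theta_n-\ell)$ over $N_{k-1}\le n\le m_k$ are at most $C/\sigma_k$. For $m_k/4\le n\le m_k$ we have $r_n\le C\tau_k$. Outside this range,
$$h(\theta_n-\ell)\le C(\sigma_km_k)^{-3}\le C\sigma_k^2,$$
because $\varepsilon\le1/10$. The same bound holds for $h(\theta_n)$ when $n>m_k$. Summing (4.10), and using (4.6) for its first term, gives
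$$\sum_{n\ge0}\|\hat x_{n+1}-T_n\hat x_n\|\le C\sum_{k\ge1}4^{kp}\Big(N_k\sigma_k^2+\frac{\tau_k^p}{\sigma_k}+\tau_k+\sigma_k^{p/2-1}+\sigma_k^{1/2}\Big).$$
Since $p>2$ and $\gamma p>1/2+\varepsilon$, the expression in parentheses is at most a constant times a fixed negative power of $m_k=M^{2^k}$. So the right side tends to zero as $M\to\infty$.

Choose $M$ so large that this sum and $3\sum_k\sigma_k$ are both at most $1/8$. Nonexpansiveness gives $\|x_n-\hat x_n\|\le1/8$ for all $n$. Also $|R\hat x_n-z_n|=|\int(\Phi(t)-I)z_n\,d\mu_n|\le1/8$. Thus $|Rx_n-z_n|\le1/4$. By (4.7), $\langle Rx_n,e_0\rangle$ is at least $3/4$ infinitely often and at most $1/4$ infinitely often. Hence $\{x_n\}$ does not converge weakly. □

**Corollary 4.2.** *Let $p>2$, let $\alpha_n$ and $\beta_n$ be constants in $(0,1)$, and let $r_n=(n+1)^{-\gamma}$ and $s_n=(n+1)^{-\gamma'}$, where $\gamma>0$ and $\gamma'\le\gamma$.*

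(i) *The sequence* (1.1) *converges weakly to a common zero for all linear m-accretive $A,B$ on all $p$-uniformly convex spaces, from every starting point, if and only if $\gamma\le1/(2p)$.*

(ii) *The corresponding assertion for all m-accretive $A,B$ with a common zero is true if $\gamma\le1/(3p-2)$ and false if $\gamma>1/(2p)$.*

*Proof.* Here $\rho_n=(n+1)^{-\gamma}$ and $\omega_n=O(1/(n+1))$, so Theorems 3.5 and 3.7 give the positive assertions. Theorem 4.1 covers $1/(2p)<\gamma\le1/2$. For $\gamma>1/2$ use the rotation example of [6]: take $E=\mathbb C$, $Ax=ix$, $B=0$ and $x_0\ne0$. Then $|x_{n+1}|^2\ge|x_n|^2/(1+r_n^2)$, so $x_n$ stays away from the only common zero, which is $0$. □

**Remark 4.3.** For nonlinear operators, the range $1/(3p-2)<\gamma\le1/(2p)$ is not decided here. The sharpness in Corollary 4.2 concerns the class of all $p$-uniformly convex spaces; we do not claim it for $L^p$ or for smooth spaces. We also do not know whether Theorem 3.8 holds in every uniformly convex space.
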